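# Learning temporal formulas from few examples is almost easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a smallest formula of linear temporal logic (LTL) that separates positive from negative words is NP-hard for most fragments built from $F$, $G$, $X$, $\land$ and $\lor$. For the fragment with only $X$ and $\land$, Mascle, Fijalkow and Lagarde showed that the minimal size can nevertheless be approximated within a factor $3$. We ask whether this constant survives when $F$ and $G$ are nested arbitrarily. The answer depends on the number of words and not on their length.

For two binary words, the whole until-free logic has a polynomial-time $3$-approximation algorithm, and $3$ is optimal unless P = NP. Over $\sigma$ letters the optimal ratio is $2\sigma-1$. For $n$ words we give a polynomial-time $O(n)$-approximation algorithm, and show that a ratio linear in $n$ is unavoidable even when $n$ is fixed. We also classify all $32$ fragments for a fixed number of words. For $25$ of them, including all those without $X$, a minimal formula can be computed in polynomial time. For the other seven, the optimal ratio is $3$, $2\sigma-1$ or $\Theta(n)$.

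## 1. Introduction

The LTL learning problem asks for a smallest temporal formula that holds on some given words and fails on some others. Following Fijalkow and Lagarde (2021), Mascle, Fijalkow and Lagarde (2023) determined its complexity for every fragment of negation-free LTL without until. Over a fixed alphabet with at least three letters, it is NP-complete as soon as the fragment contains one of $\{X,\land\}$, $\{X,\lor\}$, $\{F,\land\}$ and $\{G,\lor\}$.

They also found that $\mathrm{LTL}(X,\land)$ has a $3$-approximation algorithm. A formula of this fragment pays one $X$ for each position it moves over, so testing all these positions at most triples its size. This looks like a peculiarity of a very weak fragment, and no approximation algorithm was known for any of the hard fragments with $F$ or $G$. We ask whether it really is one: *does the factor $3$ hold for the whole logic, and if not, what destroys it?*

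Few examples have mostly been studied for conjunctive queries, which have neither $G$ nor $\lor$. Fortin et al. (2023) showed that for several such classes the existence of a separating query is decidable in polynomial time when the number of examples is bounded. Jung et al. (2024) and Ryzhikov, Wolter and Zakharyaschev (2026) considered most specific and most general queries, and queries of extremal temporal depth. Bordais, Neider and Roy (2025) obtained tractable cases by bounding the number of binary operators instead. Weis and Immerman (2009) characterised the quantifier depth needed to distinguish two words in two-variable logic. For transition systems, Martens and Groote (2023) proved that minimising the size of a modal formula distinguishing two states is NP-hard.

**Our contributions.** The alphabet is fixed and has $\sigma\ge2$ letters, and $n$ is the total number of words.

- Section 3 shows that for fixed $n$, a minimal formula can be computed in polynomial time in every fragment containing neither $\{F,X,\land\}$ nor $\{G,X,\lor\}$ (Theorem 1). This includes $\mathrm{LTL}(F,G,\land,\lor)$.
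- Section 4 gives an algorithm with ratio $3$ or $2\sigma-1$. It applies to every fragment on two words, and to any fixed number of words if a Boolean connective is missing (Theorem 2).
- Section 5 gives an $O(n)$-approximation algorithm for the full logic, which runs in polynomial time even when $n$ is part of the input (Theorem 3).
- Section 6 proves that $3$ and $2\sigma-1$ are optimal already for two words (Theorem 5).
- Section 7 proves that the linear dependence on $n$ is optimal (Theorem 6).

Along the way we answer two questions of Mascle et al.: the complexity of learning from a fixed number of words, and the best ratio for $\mathrm{LTL}(X,\land)$ (Corollary 2).

**Summary of results.** Table 1 gives the best ratio achievable in polynomial time, assuming P ≠ NP. In every row the ratio is independent of the length of the words.

| Operators | Two words | At most $n$ words, $n\geq2$ fixed |
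|---|---|---|
| containing neither $\{F,X,\land\}$ nor $\{G,X,\lor\}$ | $1$ | $1$ |
| $\{F,X,\land\}$, $\{F,G,X,\land\}$ | $3$ | $3$ |
| $\{G,X,\lor\}$, $\{F,G,X,\lor\}$ | $2\sigma-1$ | $2\sigma-1$ |
| $\{F,X,\land,\lor\}$ | $3$ | $\Theta(n)$ |
| $\{G,X,\land,\lor\}$, $\{F,G,X,\land,\lor\}$ | $2\sigma-1$ | $\Theta(n)$ |

*Table 1: Optimal approximation ratios for the 32 fragments.*

## 2. Preliminaries

We work in the setting of Mascle et al. (2023). The alphabet $\Sigma$ has $\sigma$ letters, among them $a$ and $b$. Constants hidden in $O(\cdot)$ may depend on $\sigma$. Words are finite and non-empty, and their positions start at $1$.

**Syntax and semantics.** Formulas are built from letters with $\land,\lor,X,F,G$. At position $i$ of a word $w$:

- the letter $c$ holds if $w(i)=c$;
- $X\theta$ holds if $i<|w|$ and $\theta$ holds at $i+1$;
- $F\theta$ holds if $\theta$ holds at some position $j\ge i$, and $G\theta$ holds if $\theta$ holds at all of them.

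We write $w\models\theta$ if $\theta$ holds at position $1$. The size $|\theta|$ counts the nodes of the syntax tree. The fragment $\mathrm{LTL}(Op)$ uses only operators from $Op$.

Let $\bar c$ be the disjunction of the letters other than $c$. The formula $\bigvee\Sigma$ is always true, and $a\land b$ is always false. A *pattern* $X^{p_1-1}(c_1\land X^{p_2-p_1}(c_2\land\cdots))$ with $e$ letters and last position $L$ has size $L+2(e-1)$. The same holds for *disjunctive patterns*, which use $\lor$ and may test several letters at one position.

**The learning problem.** A sample $(P,N)$ consists of two non-empty sets of words, with $n$ words in total, of length at most $\ell$. A formula separates it if it holds on all words of $P$ and on no word of $N$. Let $\mathrm{opt}$ be the minimal size of a separating formula in the fragment at hand. An $\alpha$-approximation algorithm returns a separating formula of size at most $\alpha\cdot\mathrm{opt}$, or correctly reports that the sample cannot be separated.

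**Fact 1** (Mascle et al., 2023).

1. In every fragment, if a separating formula exists then $\mathrm{opt}$ is polynomial in $n\ell$.
2. If $u$ ends with the letter $c$ and $u\models\varphi$, then $uc\models\varphi$.
3. For $x\in\Sigma^*$, $w\in\Sigma^+$ and $k\ge|\varphi|$, we have $xw^k\models\varphi$ if and only if $xw^{k+1}\models\varphi$.

**Layers.** Formulas of the form $F\theta$ or $G\theta$ are called *temporal*. The maximal temporal subformulas of a formula $\theta$ are its *temporal leaves*, and the rest of its syntax tree is its *layer*. If $F\theta$ occurs in $\varphi$, the layer of $\theta$ is an *$F$-layer* of $\varphi$, and likewise for $G$. The *depth* of a node of a layer is the number of $X$ above it in that layer. When $\theta$ is evaluated at position $i$, a node of depth $d$ is evaluated only at $i+d$.

**Points.** A *point* is a position in one of the words of the sample. Let $\Pi$ be the set of points and $[\theta]$ the set of points where $\theta$ holds. For $A\subseteq\Pi$, the set $A+d$ is obtained by moving each point $d$ steps to the right and dropping those that leave their word. The sets ${\uparrow}A$ and ${\downarrow}A$ contain the points lying at or after, respectively at or before, a point of $A$ in the same word.

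A formula $\theta$ *separates* $(A,B)$ if $A\subseteq[\theta]$ and $B\cap[\theta]=\emptyset$. Separating the sample means separating $(A_0,B_0)$, the sets of first positions of the positive and of the negative words.

A set of points is *thin* if it has at most one point in each word. It is a *box* if it meets each word in a possibly empty interval. There are at most $(\ell+1)^{2n}$ boxes. They include the thin sets and the sets ${\uparrow}A$, and they are closed under intersection and shifts. We rely on the classical observation that a temporal formula $\psi$ changes its truth value at most once along a word. Hence $[\psi]$ and $\Pi\setminus[\psi]$ are boxes.

### Derivations

Our algorithms solve the formula size game (Karchmer & Wigderson, 1990; Adler & Immerman, 2003) restricted to a family $\mathcal S$ of sets of points. This family will always contain the boxes. We define when a formula *derives* a pair $(A,B)$, where $A,B,A_i,B_i,A',B'$ range over $\mathcal S$.

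- A letter derives the pairs that it separates.
- $\theta_1\land\theta_2$ derives $(A,B)$ if each $\theta_i$ derives $(A,B_i)$ and $B\subseteq B_1\cup B_2$.
- $\theta_1\lor\theta_2$ derives $(A,B)$ if each $\theta_i$ derives $(A_i,B)$ and $A\subseteq A_1\cup A_2$.

If $\theta$ derives $(A',B')$, then:

- $X\theta$ derives $(A,B)$ if $A$ contains no last position, $A+1\subseteq A'$ and $B+1\subseteq B'$;
- $F\theta$ derives $(A,B)$ if $A\subseteq{\downarrow}A'$ and ${\uparrow}B\subseteq B'$;
- $G\theta$ derives $(A,B)$ if ${\uparrow}A\subseteq A'$ and $B\subseteq{\downarrow}B'$.

By induction, a formula that derives $(A,B)$ separates it, and also derives every pair of subsets of $A$ and $B$ belonging to $\mathcal S$.

**Lemma 1.** The least size of a formula of $\mathrm{LTL}(Op)$ deriving $(A_0,B_0)$ can be computed in time polynomial in $|\mathcal S|+|\Pi|$. Such a formula can then be written in time polynomial in its size.

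*Proof.* In a smallest derivation no pair occurs twice on a branch, so its height is at most $|\mathcal S|^2$. For $t=1,\dots,|\mathcal S|^2$ and each pair, we compute the least size of a derivation of height at most $t$ by trying all instances of the rules, and we record the best instance. These sizes have $O(t)$ bits. ∎

It remains to find small families $\mathcal S$ that lose little. A temporal formula $\psi$ is *$\rho$-good* if every pair of $\mathcal S^2$ that it separates is derived by a formula of $\mathrm{LTL}(Op)$ of size at most $\rho|\psi|$. To prove goodness we use the following immediate consequence of the rules.

**Fact 2.** Let $A,B\in\mathcal S$.

1. Suppose $F\theta$ separates $(A,B)$, and let $V$ be the thin set formed by the last point of $[\theta]$ in each word that has one. Then $\theta$ separates $(V,{\uparrow}B)$. If $\theta'$ derives this pair, then $F\theta'$ derives $(A,B)$.
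2. The same holds for $G\theta$ with the pair $({\uparrow}A,V)$, where $V$ is formed by the last points of $\Pi\setminus[\theta]$.

**Lemma 2.** Let $\rho\ge1$, and let $\theta\in\mathrm{LTL}(Op)$ have $\rho$-good temporal leaves and separate a pair of boxes $(A,B)$. Assume that $A$ is thin if the layer of $\theta$ contains $\lor$, and that $B$ is thin if it contains $\land$. Then a formula of $\mathrm{LTL}(Op)$ of size at most $\rho|\theta|$ derives $(A,B)$.

*Proof.* We use induction on the layer. Letters and temporal leaves are immediate. For $\theta_1\lor\theta_2$ we split $A$ into the thin sets $A\cap[\theta_i]$. For $\theta_1\land\theta_2$ we split $B$ into the thin sets $B\setminus[\theta_i]$. For $X\theta_1$ we move to $(A+1,B+1)$, which satisfies the same assumptions. ∎

## 3. Easy fragments: minimal formulas for a fixed number of words

**Theorem 1.** If $Op$ contains neither $\{F,X,\land\}$ nor $\{G,X,\lor\}$, then for every fixed $n$ a minimal separating formula of $\mathrm{LTL}(Op)$ can be computed in polynomial time.

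Such a set $Op$ either contains neither $\{F,\land\}$ nor $\{G,\lor\}$, or does not contain $X$. By Lemma 1 and Fact 1(1), the theorem follows from the two propositions below.

**Proposition 1.** Suppose $Op$ contains neither $\{F,\land\}$ nor $\{G,\lor\}$, and let $\mathcal S$ be the family of boxes. If the sample is separable, a formula of size $\mathrm{opt}$ derives $(A_0,B_0)$.

*Proof.* In this fragment $F$-layers have no $\land$ and $G$-layers have no $\lor$. Fact 2 and Lemma 2 show, by induction on size, that all temporal formulas are $1$-good. As $A_0$ and $B_0$ are thin, Lemma 2 applies to a minimal separating formula. ∎

Without $X$, a layer may alternate $\land$ and $\lor$ arbitrarily. We show that it never needs many temporal leaves. Let $s(1)=2n$ and $s(m)=2n+2^{m+1}s(m-1)$.

**Lemma 3.** Let $X\notin Op$, $\theta\in\mathrm{LTL}(Op)$ and $W\subseteq[\theta]$ with $|W|\le m$, where $m\geq1$. There is $\theta'\in\mathrm{LTL}(Op)$ with $W\subseteq[\theta']\subseteq[\theta]$ and $|\theta'|\le|\theta|$ that has at most $s(m)$ temporal leaves, all taken among those of $\theta$.

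*Proof.* We use induction on $m$. View $\theta$ as a conjunction of letters, temporal formulas and disjunctions. As long as one of these disjunctions has an argument that holds on all of $W$, we replace it by that argument. At the end, every conjunct $\psi\lor\chi$ satisfies $\emptyset\ne W\cap[\psi]\ne W$. In particular there is no such conjunct if $m=1$.

We group the conjuncts $\psi\lor\chi$ according to the set $W_1=W\cap[\psi]$. In each group we replace
$$\bigwedge_i(\psi_i\lor\chi_i)\qquad\text{by}\qquad\Big(\bigwedge_i\psi_i\Big)\lor\Big(\bigwedge_i\chi_i\Big).$$
The new formula has the same size and implies the old one. Its two arguments hold on $W_1$ and on $W\setminus W_1$ respectively, and both sets have fewer than $m$ points. We apply the induction hypothesis to both arguments. Since there are fewer than $2^m$ groups, they contribute at most $2^{m+1}s(m-1)$ temporal leaves.

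Finally, consider the temporal conjuncts. On a given word, the truth sets of those starting with $F$ are nested, and so are the truth sets of those starting with $G$. For each word we keep one conjunct of each kind with the smallest truth set. This leaves at most $2n$ of them and does not change their conjunction on $\Pi$. ∎

Exchanging $\land$ with $\lor$ and true with false gives the dual statement, for a set $W$ on which $\theta$ fails.

**Proposition 2.** Suppose $X\notin Op$. Let $\mathcal S$ contain the sets $A$ such that each word can be cut into at most $s(n)+3$ intervals, in each of which membership in $A$ depends only on the letter. This family has polynomial size for fixed $n$. If the sample is separable, a formula of size $\mathrm{opt}$ derives $(A_0,B_0)$.

*Proof.* The family has at most $((\ell+1)2^\sigma)^{n(s(n)+3)}$ members and contains the boxes. Let $\theta$ have $1$-good temporal leaves and separate two boxes $(A,B)$, one of which is thin. We claim that a formula of size at most $|\theta|$ derives $(A,B)$.

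By Lemma 3 or its dual, we may assume that $\theta$ has at most $s(n)$ temporal leaves. We label its root by $(A,B)$ and split the sets at each connective as in Lemma 2. Every set obtained is the intersection of $A$ or $B$ with a Boolean combination of letters and temporal leaves. In each word, the box accounts for two cuts and each temporal leaf for one, so all these sets are in $\mathcal S$. Goodness of the temporal leaves gives the claim.

With Fact 2, the claim shows by induction that all temporal formulas are $1$-good. We then apply it to a minimal separating formula. ∎

## 4. An approximation algorithm with constant ratio

In the remaining fragments, a subformula $F(\text{pattern})$ may test any subset of the positions it moves over. We remove this choice by adding every test compatible with the thin set of Fact 2.

**Theorem 2.** Let $\rho=2\sigma-1$ if $\{G,\lor\}\subseteq Op$, and $\rho=3$ otherwise. There is a $\rho$-approximation algorithm for $\mathrm{LTL}(Op)$, running in time $(\ell+1)^{O(n)}$, on the samples satisfying both conditions below:

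1. if $\{F,\land,\lor\}\subseteq Op$, there is a single positive word;
2. if $\{G,\land,\lor\}\subseteq Op$, there is a single negative word.

The conditions always hold for two words, and they always hold if $Op$ omits $\land$ or $\lor$. A formula is *pure* if none of its $F$-layers and $G$-layers contains both connectives. The next lemma is a layer-by-layer version of the elimination of disjunctions of Mascle et al. (2023).

**Lemma 4.** Under the conditions of Theorem 2, every minimal separating formula is pure.

*Proof.* Suppose a separating formula has a subformula $F\theta$ such that the layer of $\theta$ contains both connectives. Then $P=\{u\}$ by the first condition. Let $i$ be the last position of $u$ satisfying $\theta$, if there is one. We replace each disjunction of the layer by one of its arguments. If the disjunction has depth $d$ and holds at position $i+d$ of $u$, we choose an argument that holds there.

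The resulting $\theta'$ is smaller, implies $\theta$, and holds at $i$. So $F\theta'$ implies $F\theta$ and agrees with it everywhere on $u$. As all operators are monotone, substituting it gives a smaller separating formula.

For $G\theta$ we use the last position of the negative word where $\theta$ fails, and we replace each conjunction by one of its arguments, choosing a false one when there is one. ∎

### Masks

A *mask* is a sequence $S_1\cdots S_r$ of subsets of $\Sigma$. We write $\mathrm{Occ}(S_1\cdots S_r)$ for the set of points at which a factor belonging to $S_1\cdots S_r$ ends.

For a thin set $V$, let $\Lambda_t$ be the set of letters carried by $V+t$. We define $\mu^\lor(V,d)=\Lambda_0\cdots\Lambda_{d-1}$. The mask $\mu^\land(V,d)$ is obtained from it by replacing each set that is not a singleton by $\Sigma$.

In this section $\mathcal S$ is the family of the sets
$$I\cap\mathrm{Occ}(\mu S),$$
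where $I$ is a box, $S\subseteq\Sigma$, and $\mu$ is $\mu^\land(V,d)$ or $\mu^\lor(V,d)$ for a thin set $V$ and $0\le d\le\ell$. It has $(\ell+1)^{O(n)}$ members. Taking $d=0$ shows that it contains the boxes and the sets $\mathrm{Occ}(S)$. Note that
$$\big(I\cap\mathrm{Occ}(\mu S)\big)+1=(I+1)\cap\mathrm{Occ}(\mu S\Sigma).\tag{1}$$

**Lemma 5.** Let $V$ be thin, $I$ a box and $0\le d\le\ell$. Let $\theta\in\mathrm{LTL}(Op)$ have $\rho$-good temporal leaves, and assume one of the following.

1. $\land\in Op$, $\rho\ge3$, the layer of $\theta$ has no $\lor$, and $\theta$ separates $(V+d,\ I\cap\mathrm{Occ}(\mu\Sigma))$ for $\mu=\mu^\land(V,d)$.
2. $\lor\in Op$, $\rho\ge2\sigma-1$, the layer of $\theta$ has no $\land$, and $\theta$ separates $(I\cap\mathrm{Occ}(\mu\Sigma),\ V+d)$ for $\mu=\mu^\lor(V,d)$.

Then this pair is derived by a formula of $\mathrm{LTL}(Op)$ of size at most $\rho|\theta|+\rho-1$.

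*Proof.* We use induction on $|\theta|$.

*First case.* If $V+d$ is empty, we take $a\land b$, which derives $(\emptyset,\Pi)$. Otherwise $d<\ell$, and we write $\mu^\land(V,d+1)=\mu S$.

Since $X\chi_1\land X\chi_2\equiv X(\chi_1\land\chi_2)$, we may assume without increasing the size that $\theta$ is a conjunction of temporal formulas $\psi_1,\dots,\psi_r$, some letters, and at most one formula $X\chi$. All conjuncts hold on $V+d$. In particular, if a letter $c$ is a conjunct then $S=\{c\}$.

Let $I_t$ be the box $I\cap[\psi_1]\cap\dots\cap[\psi_t]$, and consider the following chain of members of $\mathcal S$:
$$I_0\cap\mathrm{Occ}(\mu\Sigma)\ \supseteq\dots\supseteq\ I_r\cap\mathrm{Occ}(\mu\Sigma)\ \supseteq\ I_r\cap\mathrm{Occ}(\mu S)\ \supseteq\ \emptyset.$$
For each step of the chain we give a formula deriving a pair $(V+d,B')$, where $B'$ contains the points lost at that step.

- For step $t\le r$, the formula $\psi_t$ separates $(V+d,\Pi\setminus[\psi_t])$. By goodness, some $\psi'_t$ of size at most $\rho|\psi_t|$ derives this pair.
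- For step $r+1$, if $S=\{c\}$ then $c$ derives $(V+d,\mathrm{Occ}(\Sigma\setminus\{c\}))$. If $S=\Sigma$, nothing is lost and we skip the step.
- For the last step, let $B^*=I_r\cap\mathrm{Occ}(\mu S)$. All letters and temporal formulas among the conjuncts of $\theta$ hold on $B^*$. If there is no conjunct $X\chi$, then $B^*$ is empty and we skip the step. Otherwise $X\chi$ fails on $B^*$, so $\chi$ separates $(V+d+1,B^*+1)$. By (1) the induction hypothesis applies and gives $\chi'$. As $X\chi$ holds on $V+d$, this set contains no last position, so $X\chi'$ derives $(V+d,B^*)$.

At least one step is not skipped, because $\theta$ has a conjunct. The conjunction of these formulas, nested to the right, derives the required pair along the chain.

We have $|\psi'_t|\le\rho|\psi_t|$ and $|X\chi'|\le\rho|\chi|+\rho=\rho|X\chi|$. The letter and its connective add at most $2\le\rho-1$, and the other connectives were already present in $\theta$. This gives the size bound.

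*Second case.* If $V+d$ is empty, we take $\bigvee\Sigma$, which derives $(\Pi,\emptyset)$ and has size at most $\rho$. Otherwise let $S=\Lambda_d$, which is not empty. We may assume that $\theta$ is a disjunction of temporal formulas $\psi_1,\dots,\psi_r$, some letters, and at most one $X\chi$. Its letters fail on $V+d$, so they lie outside $S$.

We build the same chain on the positive side, with $I_t=I\setminus([\psi_1]\cup\dots\cup[\psi_t])$. Step $t\le r$ uses a formula deriving $([\psi_t],V+d)$. To pass from $\mathrm{Occ}(\mu\Sigma)$ to $\mathrm{Occ}(\mu S)$ we use the letters outside $S$ one at a time. The intermediate sets belong to $\mathcal S$, and these letters cost at most $2(\sigma-1)\le\rho-1$ with their connectives.

On $A^*=I_r\cap\mathrm{Occ}(\mu S)$, all letters and temporal formulas among the disjuncts of $\theta$ fail. If there is no disjunct $X\chi$, then $A^*$ is empty. Otherwise $X\chi$ holds on $A^*$, and we apply the induction hypothesis to $\chi$ and $(A^*+1,V+d+1)$. The size is bounded as before. ∎

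*Proof of Theorem 2.* We show by induction that every pure temporal formula of $\mathrm{LTL}(Op)$ is $\rho$-good. Let $F\theta$ separate $(A,B)$, and consider the pair $(V,{\uparrow}B)$ of Fact 2. If the layer of $\theta$ has no $\land$, we apply Lemma 2. Otherwise it has no $\lor$, and we apply the first case of Lemma 5 with $d=0$ and $I={\uparrow}B$. Either way, $(A,B)$ is derived by a formula of size at most $\rho|\theta|+\rho=\rho|F\theta|$.

The case of $G\theta$ is symmetric. It needs the second case of Lemma 5 only if the layer contains $\lor$, and then $\rho=2\sigma-1$.

By Lemmas 4 and 2, a formula of size at most $\rho\cdot\mathrm{opt}$ derives $(A_0,B_0)$. We conclude with Lemma 1 and Fact 1(1). ∎

## 5. An approximation algorithm for any number of words

**Theorem 3.** The learning problem for $\mathrm{LTL}(F,G,X,\land,\lor)$ has an $O(n)$-approximation algorithm running in time polynomial in $n$ and $\ell$. The fragments $\mathrm{LTL}(F,X,\land,\lor)$ and $\mathrm{LTL}(G,X,\land,\lor)$ have $O(n)$-approximation algorithms running in time $(\ell+1)^{O(n)}$.

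Combining one formula for each pair of a positive and a negative word would give ratio $O(n^2)$. A decision tree, as used heuristically by Neider and Gavran (2018), needs only $n-1$ of these formulas. It also needs their negations, which our logic cannot always express. The next two lemmas show that the only obstacle is the last block of each word.

For a word $w$ ending with $c$, let $\lambda(w)$ be the length of its longest suffix in $c^+$. Let $\mathrm{trim}(w)$ be obtained by shortening this suffix to one letter.

**Lemma 6.** From $\varphi$ one can compute $\varphi^+$ and $\varphi^-$, of size $O(|\varphi|)$, such that $w\models\varphi^+$ if and only if $\mathrm{trim}(w)\models\varphi$, and $w\models\varphi^-$ if and only if $\mathrm{trim}(w)\not\models\varphi$.

*Proof.* The formula $\eta=\bigvee_c Gc$ holds on the powers of a letter, and $\eta'=\bigwedge_cF\bar c$ holds on all other words. We set $c^+=c$, $c^-=\bar c$, and
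$$(X\theta)^+=\eta'\land X\theta^+,\qquad (X\theta)^-=\eta\lor X\theta^-.$$
The map $\theta\mapsto\theta^+$ commutes with the other operators, while $\theta\mapsto\theta^-$ exchanges $\land$ with $\lor$ and $F$ with $G$.

Correctness follows by induction from two observations. The suffixes of $\mathrm{trim}(w)$ are exactly the trims of the suffixes of $w$. Moreover, $\mathrm{trim}(w)$ has length $1$ if $w\models\eta$, and otherwise trimming commutes with removing the first letter. ∎

**Lemma 7.** If $\varphi$ separates $u$ from $v$, at least one of the following holds.

1. A formula of size at most $2\sigma|\varphi|$ separates $\mathrm{trim}(u)$ from $\mathrm{trim}(v)$.
2. The words $u$ and $v$ end with the same letter, and $\lambda(v)<\min(\lambda(u),|\varphi|)$.

*Proof.* Let $c$ be the last letter of $u$. If $v$ ends with another letter, $FGc$ gives the first item. So assume that $v$ ends with $c$ and that the second item fails. We may then assume $\lambda(u)=\lambda(v)$: if $\lambda(u)<\lambda(v)$ we extend $u$ by Fact 1(2), and if $\lambda(u)>\lambda(v)\ge|\varphi|$ we shorten it by Fact 1(3).

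Write $u=u'c^t$ and $v=v'c^t$, where $u'$ and $v'$ are the trims, of lengths $e$ and $f$. The suffix of $u$ at position $e$ equals the suffix of $v$ at position $f$. On $u'$ and $v'$, the formula $Gc$ holds only at the last position, and $F\bar c$ holds exactly at the other positions.

We prove the following by induction on $\theta$. If $A\subseteq[1,e]$ and $B\subseteq[1,f]$ are non-empty, and $\theta$ holds on $A$ in $u$ and fails on $B$ in $v$, then some $\theta'$ of size at most $2\sigma|\theta|$ holds on $A$ in $u'$ and fails on $B$ in $v'$.

- A letter is kept. At a connective we split $A$ or $B$, and drop an argument whose part is empty.
- For $F\chi$, let $i\ge\max A$ be a position of $u$ satisfying $\chi$. Since $\chi$ fails in $v$ from position $\min B\le f$ on, we have $i<e$. We apply the induction hypothesis to $\{i\}$ and $[\min B,f]$, and take $F\chi'$. The case of $G\chi$ is symmetric.
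- For $X\chi$, note that $e\in A$ and $f\in B$ cannot both hold. If $A=\{e\}$ we take $Gc$, and if $B=\{f\}$ we take $F\bar c$. Otherwise we apply the induction hypothesis to $(A\setminus\{e\})+1$ and $(B\setminus\{f\})+1$. We take $X\chi'$ if $e\notin A$, and $Gc\lor X\chi'$ if $e\in A$.

Each node gives rise to at most $2\sigma$ nodes. The case $A=B=\{1\}$ is the first item. ∎

*Proof of Theorem 3.* For each $(u,v)\in P\times N$, we run the algorithm of Theorem 2 on the two words $\mathrm{trim}(u)$ and $\mathrm{trim}(v)$, and call its output $\varphi_{u,v}$ if there is one. Let $T$ be $0$ or one of the sizes $|\varphi_{u,v}|$. Call a pair *cheap* if $\varphi_{u,v}$ exists and has size at most $T$.

For a non-empty set $C\subseteq P\cup N$ we define a formula $\Phi_C$.

- If $C$ has only positive words, or only negative words, then $\Phi_C$ is $\bigvee\Sigma$, or $a\land b$ respectively.
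- If $C$ contains a cheap pair $(u,v)$, let $C^+$ be the set of words of $C$ satisfying $\varphi_{u,v}^+$, and $C^-=C\setminus C^+$. These sets contain $u$ and $v$ respectively. We set
$$\Phi_C=(\varphi^+_{u,v}\land\Phi_{C^+})\lor(\varphi^-_{u,v}\land\Phi_{C^-}).$$
- Otherwise $\Phi_C=F(Gc\land X^mc)$, where $c$ is the last letter of some word of $C$ and $m=\max_{v\in C\cap N}\lambda(v)$. This formula states that the word ends with $c^{m+1}$.

We build $\Phi_{P\cup N}$ for each value of $T$ and return the smallest one that is separating, if any. This takes polynomial time.

Suppose the sample is separable, and consider the largest value $T\le2\sigma(2\sigma-1)\,\mathrm{opt}$. Every pair that is not cheap satisfies the second item of Lemma 7 for a minimal separating formula. So in the third case all words of $C$ end with $c$, we have $m<\mathrm{opt}$, and $\lambda(u)>m$ for all $u\in C\cap P$. Hence every $\Phi_C$ separates $C\cap P$ from $C\cap N$. The recursion has fewer than $2n$ calls, each contributing size $O(\mathrm{opt})$.

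For $\mathrm{LTL}(F,X,\land,\lor)$, Theorem 2 applies to each sample $(\{u\},N)$ with $u\in P$, and we take the disjunction of the results. For $\mathrm{LTL}(G,X,\land,\lor)$, we take the conjunction of the results for the samples $(P,\{v\})$. ∎

**Corollary 1.** The full logic extended with negation also has a polynomial-time $O(n)$-approximation algorithm.

*Proof.* Append a new letter $\#$ to all words. By Theorem 3, it suffices to translate in both directions, with a linear increase in size, between formulas with negation read on $w$ and negation-free formulas read on $w\#$.

In one direction we push negations down, and rewrite $\neg c$, $X\theta$, $\neg X\theta$, $F\theta$ and $G\theta$ as $\bar c$, $X(\bar\#\land\theta)$, $X(\#\lor\neg\theta)$, $F(\bar\#\land\theta)$ and $G(\#\lor\theta)$.

In the other direction we replace $\#$ by $a\land b$. If the word $\#$ satisfies $\theta$, we replace $X\theta$ by $\neg X\neg\theta$ and $F\theta$ by $\bigvee\Sigma$. If it does not, we replace $G\theta$ by $a\land b$. ∎

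## 6. Hardness for two words

Our reductions start from the hitting set problem. An instance is a family of non-empty subsets of $[1,L]$, and $\tau$ denotes the least size of a set meeting all of them.

**Theorem 4** (Dinur, Guruswami, Khot & Regev, 2005). For every $\varepsilon>0$ there is $r$ such that, for instances whose sets have at most $r$ elements, it is NP-hard to distinguish $\tau\le\varepsilon L$ from $\tau\ge(1-\varepsilon)L$.

This is the gap given by their Lemmas 4.2 and 4.3 (arXiv version), with vertex weights removed by duplication, as they indicate. Taking disjoint copies, we may assume that $L$ exceeds any given constant.

**Theorem 5.** Let $\delta>0$ and assume P ≠ NP. On samples with one positive and one negative word, $\mathrm{LTL}(Op)$ has no polynomial-time approximation algorithm with ratio $3-\delta$ if $\{F,X,\land\}\subseteq Op$, and none with ratio $2\sigma-1-\delta$ if $\{G,X,\lor\}\subseteq Op$.

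### Packing many words into one

Mascle et al. (2023) use Fact 1(3) and a repeated concatenation of the sample to make $F$ and $G$ useless. We adapt their construction so that these operators can search for a factor, but give no further help.

Let $h,k\ge1$. Let $Z$ and $Y$ be disjoint non-empty sets of words of a common length $D$, none of which has $h$ consecutive letters different from $a$. For $x\in Z\cup Y$ we set
$$\hat x=a^k\,b^ha\,x\,a^k.$$
Let $g$ be the concatenation of the words $\hat y$ for $y\in Y$. We define $v=g^{k+1}$ and $u_z=\hat z\,v$ for $z\in Z$. The sample $E_F$ has positive words $u_z$ and negative word $v$, and $E_G$ is the opposite sample.

A *local formula* is built from letters and the constants $\top,\bot$, each of size $1$, with $X$, $\land$ and $\lor$.

**Lemma 8.**

1. Let $\chi\in\mathrm{LTL}(X,\land,\lor)$ have all its nodes at depth less than $D$. If $\chi$ separates $Z$ from $Y$, then $E_F$ is separated by a formula of size $|\chi|+3h+2$ that adds only $F,X,\land$ to the operators of $\chi$. If $\chi$ separates $Y$ from $Z$, the same holds for $E_G$ with $G,X,\lor$.
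2. Suppose a formula $\varphi$ of size at most $k$ separates $E_F$. Then there is a set of local formulas, of total size at most $|\varphi|$, with the following property. For each $z\in Z$, one of them holds at some position $i\le|\hat z|-k+1$ of $\hat z$, and fails at position $i$ of $\hat y$ for all $y\in Y$. The same is true for $E_G$ with "holds" and "fails" exchanged.

*Proof.* For the first item we use
$$F\big(b\land X(b\land\cdots X(b\land XX\chi))\big)\qquad\text{and}\qquad G\big(a\lor X(a\lor\cdots X(a\lor XX\chi))\big),$$
with $h$ letters in front of $\chi$. In our words, $h$ consecutive letters different from $a$ occur only at the markers $b^h$. All words end with $a$, so the body of the second formula holds wherever no marker starts. The first formula therefore states that some marker is followed by a word of $Z\cup Y$ satisfying $\chi$, and the second that all markers are.

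For the second item, let $\psi$ be a temporal subformula of $\varphi$. By Fact 1(3) it has the same truth value at positions $1$ and $|g|+1$ of $v$, hence on the whole first copy of $g$. Call this value $\mathrm{val}(\psi)$.

For a subformula $\theta$, let $\theta^\circ$ be the local formula obtained by replacing each temporal leaf $\psi$ by $\mathrm{val}(\psi)$. Its truth at a position depends only on the factor of length $k$ starting there. It agrees with $\theta$ on $v$ whenever this factor lies in the first copy of $g$.

Fix $z\in Z$. Call a temporal subformula $\psi$ *critical* if $\mathrm{val}(\psi)=\bot$ although $\psi$ holds somewhere in the prefix $\hat z$ of $u_z$. If no temporal leaf of $\theta$ is critical, then by monotonicity $\theta$ implies $\theta^\circ$ at every position of this prefix.

There is a critical subformula. Otherwise $u_z\models\varphi^\circ$, and since $u_z$ and $v$ both start with $a^k$, we would get $v\models\varphi^\circ$ and $v\models\varphi$. Take a smallest critical subformula. It is not of the form $G\theta$, because such a formula would also hold on the suffix $v$. So it is of the form $F\theta$, where $\theta$ fails everywhere on $v$ and holds at some position $i\le|\hat z|$ of $u_z$.

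By minimality, $\theta^\circ$ holds at $i$. If $i>|\hat z|-k+1$, the factor read from $i$ is $a^k$ and we can replace $i$ by $1$. For $y\in Y$, the word $\hat y$ is a factor of $g$, so $\theta^\circ$ fails at position $i$ of $\hat y$.

We collect these formulas $\theta^\circ$ for all $z$, taking each occurrence in $\varphi$ once. Charging each constant to the root of the temporal leaf it replaces shows that their total size is at most $|\varphi|$.

For $E_G$, call $\psi$ critical if $\mathrm{val}(\psi)=\top$ although $\psi$ fails somewhere in the prefix $\hat z$. The argument is the same with $F$ and $G$ exchanged and the implications reversed. ∎

*Proof of Theorem 5.* Take an instance as in Theorem 4, and let $h=r+1$, $k=2\sigma L$ and $Z=\{a^L\}$. For a set $T$ of the instance and a letter $c\ne a$, let $y_{T,c}$ be the word of length $L$ with $c$ on $T$ and $a$ elsewhere.

*Fragments containing $\{F,X,\land\}$.* We use $E_F$, with $Y$ the set of the words $y_{T,b}$. The pattern testing $a$ on a minimal hitting set separates $Z$ from $Y$, so
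$$\mathrm{opt}\le L+2\tau+3h+2.$$
Conversely, if $\mathrm{opt}\le k$, consider the local formula given by Lemma 8(2). For every $T$, some leaf is true on $\hat z$ and false on $\hat y_{T,b}$. This leaf is an $a$ that reads a position of $T$. The positions read by the leaves $a$ thus form a hitting set.

So there are at least $\tau$ leaves, at $\tau$ different depths. This requires $\tau-1$ connectives and $\tau-1$ operators $X$. Hence $\mathrm{opt}\ge3\tau-2$, and this is also true if $\mathrm{opt}>k$.

*Fragments containing $\{G,X,\lor\}$.* We use $E_G$, with $Y$ the set of all the words $y_{T,c}$. The disjunctive pattern testing all letters other than $a$ on a minimal hitting set gives
$$\mathrm{opt}\le L+2(\sigma-1)\tau+3h+2.$$
Conversely, for all $T$ and $c\ne a$, some leaf of the local formula is false on $\hat z$ and true on $\hat y_{T,c}$. This leaf is a $c$ that reads a position of $T$. There are therefore at least $(\sigma-1)\tau$ leaves and $\tau-1$ operators $X$, so $\mathrm{opt}\ge(2\sigma-1)\tau-2$.

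The ratio between the lower bound for $\tau\ge(1-\varepsilon)L$ and the upper bound for $\tau\le\varepsilon L$ exceeds $3-\delta$, respectively $2\sigma-1-\delta$, when $\varepsilon$ is small enough and $L$ large enough. ∎

**Corollary 2.** Assume P ≠ NP. For an unbounded number of words, the best polynomial-time approximation ratio is exactly $3$ for $\mathrm{LTL}(X,\land)$ and exactly $2\sigma-1$ for $\mathrm{LTL}(X,\lor)$.

*Proof.* The counting above applies directly to the samples $(Z,Y)$ and $(Y,Z)$, and gives the lower bounds. The ratio $3$ is achieved by Mascle et al. (2023).

For $\mathrm{LTL}(X,\lor)$ they show that some minimal formula is a disjunctive pattern. Their algorithm tries, for each $L$, the pattern of all tests at positions up to $L$ that no negative word passes. We sharpen its analysis. If $m$ is the maximal length of a negative word, the tests at position $m+1$ accept every word longer than $m$. So some $L\le\min(m+1,\mathrm{opt})$ succeeds. Its pattern has at most $(\sigma-1)L+1$ tests, hence size at most $(2\sigma-1)L$. ∎

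## 7. Hardness for a growing number of words

**Theorem 6.** Let $Op$ contain $\{F,X,\land,\lor\}$ or $\{G,X,\land,\lor\}$, and let $n\ge2$ be fixed. Unless P = NP, there is no polynomial-time approximation algorithm for $\mathrm{LTL}(Op)$ with ratio $(n-1)/400$ on samples of at most $n$ words over $\{a,b\}$.

Let $p=n-1$. We replace each position of the previous reduction by a block that carries one of $p$ codewords of length $q$. Moving over a block costs $O(q)$. We choose the codewords, by a counting argument in the style of Shannon, so that checking a block costs $\Omega(pq)$.

A *slab* is a sequence of local formulas over $\{a,b\}$ whose nodes have depth less than $q$, and whose leaves may also be *inputs*, that is, pairwise distinct Boolean variables. Its *boundary* is its number of roots plus its number of inputs.

For $x\in\{a,b\}^q$ and a valuation $\nu$ of the inputs, let $f(x,\nu)$ be the vector of truth values of the roots. It is monotone in $\nu$. The slab *pins* $x$ if, for some $\nu$, no word $x'\neq x$ of $\{a,b\}^q$ satisfies $f(x',\nu)\ge f(x,\nu)$ componentwise. In that case $x$ is determined by $\nu$ and $f(x,\nu)$. So a slab with boundary $t$ pins at most $2^t$ words.

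**Lemma 9.** For every $p$ there are $q\ge p$ and $z_1,\dots,z_p\in\{a,b\}^q$ such that every slab with $s$ nodes and boundary at most $q/4$ pins a cyclic rotation of $z_j$ for at most $16s/q$ indices $j$.

*Proof.* Choose the $z_j$ independently and uniformly. If the property fails, there are a non-empty $J\subseteq[1,p]$ and a slab with fewer than $|J|q/16$ nodes and boundary at most $q/4$ that pins a rotation of $z_j$ for all $j\in J$.

A slab is determined by its prefix notation, which uses $8$ symbols. So there are at most $16^{|J|q/16}=2^{|J|q/4}$ candidates. Each of them pins a rotation of a given $z_j$ with probability at most $q\,2^{q/4-q}$. The probability of failure is therefore at most
$$\sum_{J\ne\emptyset}\big(q\,2^{-q/2}\big)^{|J|}=\big(1+q\,2^{-q/2}\big)^p-1,$$
which is less than $1$ for large $q$. ∎

Since $p$ is fixed, these words are constants and the reduction below is deterministic.

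*Proof of Theorem 6.* Take an instance as in Theorem 4 with $\varepsilon=1/(6p)$ and $L\ge10$. Let $h=3q+1$ and $k=pqL$, and define
$$\beta_j=z_jz_jz_ja,\qquad Z=\{\beta_1^L,\dots,\beta_p^L\}.$$
Each word of $Z$ consists of $L$ *blocks* of length $h$. The first $2q$ letters of a block form its *zone*.

The set $Y$ contains all words obtained as follows. Choose $j$ and a set $T$ of the instance, and in each block of $\beta_j^L$ with index in $T$, replace the zone by any other word of $\{a,b\}^{2q}$. As $p,q,r$ are constants, $Y$ has polynomial size. A modified block differs from all the $\beta_i$, since its last $q+1$ letters are still $z_ja$. The samples $E_F$ and $E_G$ have at most $n$ words. We first treat $E_F$.

*Upper bound.* The disjunction of the patterns spelling $\beta_1,\dots,\beta_p$ has size less than $3hp$. We test it on the blocks of a minimal hitting set, along a single chain of $X$ operators. This separates $Z$ from $Y$ with size at most $hL+3hp\tau$. If $\tau\le\varepsilon L$, Lemma 8(1) gives
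$$\mathrm{opt}\le hL+hL/2+3h+2\le2hL\le8qL.$$

*Lower bound.* We show that $\mathrm{opt}\ge pq\tau/24$. We may assume $\mathrm{opt}\le k$. Lemma 8(2) then gives a forest of local formulas, of total size $M\le\mathrm{opt}$, and a position $i_j$ for each $j$. We replace letters other than $a,b$ by $\bot$.

*Step 1: cutting the forest into slabs.* Choose $o\in[1,q]$ such that at most $M/q$ nodes $X$ have depth congruent to $o-1$ modulo $q$. For $t\ge0$, slab $t$ consists of the nodes with depth in $[o+tq,\ o+(t+1)q-1]$. The nodes $X$ at its last depth become its inputs, and their values are those of the roots of slab $t+1$.

The boundaries add up to at most $2M/q$. So at most $8M/q^2$ slabs have boundary larger than $q/4$.

*Step 2: for each $j$, at least $\tau$ slabs pin a rotation of $z_j$.* Evaluate the forest at position $i_j$ of $\hat z$, where $z=\beta_j^L$. Each slab reads $q$ consecutive positions, and every zone that starts at or after $i_j$ contains all the positions of some, possibly empty, slab. We assign one such slab to each of these blocks. Different blocks get different slabs, and each assigned slab reads a rotation of $z_j$.

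Call a block *rigid* if it has an assigned slab and this slab pins the word that it reads. It suffices to prove that the rigid blocks form a hitting set. Suppose that a set $T$ of the instance contains no rigid block. We modify each block of $T$.

- If its zone starts before $i_j$, we flip its first letter, which the forest does not read.
- Otherwise, let $x$ be the word read by its slab and $\nu$ the values of the inputs of this slab on $\hat z$. As $x$ is not pinned, we can replace it by some $x'\ne x$ with $f(x',\nu)\ge f(x,\nu)$.

The result is $\hat y$ for some $y\in Y$. Going from the deepest slab upwards, no root changes from true to false. Indeed, if the new inputs $\nu'$ of a slab satisfy $\nu'\ge\nu$, then
$$f(x',\nu')\ge f(x',\nu)\ge f(x,\nu),$$
where $x'=x$ for an unmodified slab. The nodes above slab $0$ read unchanged letters. So every formula of the forest that holds at position $i_j$ of $\hat z$ also holds at position $i_j$ of $\hat y$. This contradicts Lemma 8(2).

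*Step 3: counting.* We count the pairs formed by an index $j$ and a slab that pins a rotation of $z_j$. Steps 1 and 2, Lemma 9 and $q\ge p$ give
$$p\tau\ \le\ \frac{16M}{q}+p\cdot\frac{8M}{q^2}\ \le\ \frac{24M}{q}.$$

*Conclusion.* If $\tau\ge(1-\varepsilon)L\ge L/2$, then $\mathrm{opt}\ge pqL/48$. The gap with the upper bound $8qL$ is $p/384$, which exceeds $(n-1)/400$.

For $E_G$ we exchange $\land$ with $\lor$, $a$ with $b$, and $\top$ with $\bot$ in the local formulas. This preserves sizes, and it negates a local formula on every word over $\{a,b\}$ that is longer than its depth. Both bounds therefore carry over through Lemma 8. ∎

## 8. Perspectives and open problems

The factor $3$ of $\mathrm{LTL}(X,\land)$ extends to the whole until-free logic on two binary words. Nesting $F$ and $G$ does not increase it, and neither does the length of the words. It grows only with the number of letters and the number of examples, and Table 1 says by how much.

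For the three fragments in the last two rows of the table, we determined the optimal ratio for $n\ge3$ only up to a constant factor.

**Open problem 1.** What is the optimal ratio for $\mathrm{LTL}(F,G,X,\land,\lor)$ on three binary words?

The algorithm of Proposition 2 is polynomial for each $n$, but our bound on its exponent is $2^{O(n^2)}$.

**Open problem 2.** Can a minimal separating formula of $\mathrm{LTL}(F,G,\land,\lor)$ be computed in time $(\ell+1)^{O(n)}$?

Our algorithms use two features of the setting. Temporal formulas hold on intervals, and sizes add up over the syntax tree. They give no guarantee for the until operator, or when size is measured by the number of distinct subformulas.
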